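\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\Res}{\mathcal R}
\newcommand{\hu}{\widehat u}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title[A short proof of the PINN error estimate for the Boltzmann equation]{A SHORT PROOF OF THE TOTAL ERROR ESTIMATE FOR PHYSICS-INFORMED NEURAL NETWORKS APPROXIMATING THE BOLTZMANN EQUATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Abdo, Chai, Hu and Yang [arXiv:2407.08383] bounded the total error of a physics-informed neural network (PINN) for the Boltzmann equation near a global Maxwellian in terms of its generalization error. We give a short, self-contained proof of their estimate. The linear, quadratic and truncation terms are handled together by completing one square in the linearized $H$-theorem. Neither Grad's bound for the linearized operator nor a bilinear collision estimate is needed. We also treat the networks that the original argument leaves aside, and show that the estimate holds for them apart from one class, in which it can fail.
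\end{abstract}
\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} approximate the solution of a PDE by minimizing its residual. They need no mesh, which makes them attractive for kinetic equations, where the unknown depends on seven variables. To justify the method, one has to show that a small residual forces a small error. For the Boltzmann equation the residual is computed on a bounded set of velocities only, while collisions couple all velocities.

Abdo, Chai, Hu and Yang \cite[Theorem 4.1]{ACHY} obtained an estimate of this kind. Their proof imports two results from kinetic theory: the $L^2$ boundedness of Grad's operator $K$, and a weighted estimate for the bilinear operator $\Gamma$. From these it derives six truncated estimates, which are applied to seven terms of an energy identity. In this paper we replace all of these by one inequality, Proposition~\ref{prop:key}, which follows directly from the symmetries of a collision.

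\subsection{Preliminaries}
We study $Df=Q(f,f)$ on $[0,T]\times\TT^3\times\R^3$, where $D=\partial_t+\xi\cdot\nabla_x$ and
\[
Q(f,f)=\int_{\R^3\times S^2}q(v,\beta)\,(f'f'_*-ff_*)\,d\xi_*d\omega .
\]
Here $v=|\xi-\xi_*|$ and $v\cos\beta=(\xi-\xi_*)\cdot\omega$. The symbols $f_*,f',f'_*$ denote the values of $f$ at
\[
\xi_*,\qquad \xi'=\xi-(v\cos\beta)\omega,\qquad \xi'_*=\xi_*+(v\cos\beta)\omega .
\]
Of the angular cutoff assumption made in \cite{ACHY,UY}, we keep only the upper bound
\begin{equation}\label{cutoff}
q\ge0,\qquad \int_{S^2}q(v,\beta)\,d\omega\le q_1(1+v)^\gamma,\qquad \gamma\in[0,1].
\end{equation}
Let $M=(2\pi)^{-3/2}e^{-|\xi|^2/2}$, $m=M^{1/2}$ and $f=M+mu$. For a function $\Psi$ of two velocities, set $\delta\Psi=\Psi(\xi',\xi'_*)-\Psi(\xi,\xi_*)$. Since $m'm'_*=mm_*$, the equation becomes
\begin{equation}\label{boltz}
Du=\N(u),\qquad \N(u):=\int_{\R^3\times S^2} q\,m_*\,\delta\big[(m+u)(m+u)_*\big]\,d\xi_*d\omega .
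\end{equation}
In the notation of \cite{ACHY}, $\N(u)=-\nu u+Ku+\Gamma(u,u)$, where $\Gamma$ is the quadratic part and $\nu=\int qM_*\,d\xi_*d\omega\le C(1+|\xi|)^\gamma$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R^3_\xi)$, and $\|g\|_\gamma=\|(1+|\xi|)^{\gamma/2}g\|$. The cube of diameter $R$ centered at the origin is $Q_R$, its characteristic function is $\chi$, and $\Omega_R=[0,T]\times\TT^3\times Q_R$. Solutions are understood in the sense of distributions. Constants $C$ depend only on $T$ and on the kernel bound $q_1$.

\subsection{PINNs for the Boltzmann equation}
Let $\hu=u_\theta$ be a \texttt{tanh} neural network in $(t,x,\xi)$; in particular, $\hu$ is smooth and bounded. Its norms over $\TT^3$ are computed on $[-\pi,\pi]^3$. The \emph{PDE}, \emph{initial} and \emph{boundary residuals} of \cite{ACHY} are, for $\xi\in Q_R$,
\[
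\Res_i=D\hu-\N(\chi\hu),\qquad \Res_t=(\hu-u)|_{t=0},\qquad
\Res_b=\sum_{j=1}^3\big(\hu|_{x_j=\pi}-\hu|_{x_j=-\pi}\big)^2 .
\]
We call $\hu$ \emph{periodic} if $\Res_b$ vanishes for all velocities. Given any $\lambda_R>0$, the \emph{generalization error} $\E_G=\E_G[R;\theta]$ and the \emph{total error} $\E=\E[R;\theta]$ are defined by
\[
\E_G^2=(\E_G^i)^2+(\E_G^t)^2+(\E_G^b)^2+\lambda_R(\E_G^p)^2,\qquad \E=\|u-\hu\|_{L^2(\Omega_R)},
\]
where
\begin{align*}
\E_G^i&=\|\Res_i\|_{L^2(\Omega_R)},& \E_G^t&=\|\Res_t\|_{L^2(\TT^3\times Q_R)},\\
\E_G^b&=\|\Res_b\|_{L^2([0,T]\times\partial\TT^3\times Q_R)},&
\E_G^p&=(1+R)^{\gamma/2}\|\hu\|_{L^2(0,T;H^2(\TT^3\times Q_R))}.
\end{align*}

\subsection{Main results}
Our main result is a new proof of the total error estimate of \cite{ACHY}, stated in Theorem~\ref{thm:total}. The hypothesis on $u$, the right-hand side and the dependence of the constant are unchanged, and no smallness is assumed. The idea is to leave $\nu-K$ unsplit. Its quadratic form is the integral of a square over all collisions. Every other collision term in the energy identity is linear in the quantity being squared, so that completing the square disposes of all of them at once.

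The argument in \cite{ACHY} uses two conditions that are absent from the statement. Its energy identity has no boundary flux, so it treats $\hu$ as periodic. Its choice of $R_0$ presupposes $\E_G^t[1;\theta]>0$. Under these conditions our entire proof consists of Sections~\ref{sec:key} and~\ref{sec:total}. We then remove the second condition. We also remove the first, except when $\gamma=0$ and $\hu\in L^2(0,T;H^2(\TT^3\times\R^3))$. In that case the estimate is false without periodicity (Proposition~\ref{prop:counter}).

For completeness, we include a brief proof of the companion result \cite[Theorem 3.2]{ACHY} that $\E_G$ can be made arbitrarily small. The asymptotic preserving theorem of \cite{ACHY} concerns a different, linear equation and is not considered here.

\subsection{Related literature}
Deducing PINN error bounds from an energy estimate is a standard strategy; see, e.g., \cite{MM,DJM}. Our Gronwall argument, the use of the penalty through Sobolev embedding, and the absorption of the velocity tail follow \cite{ACHY}. Yang \cite[Theorem 2.3]{Yang} observed that the tail can be kept explicit, as we do in \eqref{allR}; he relies on the proof in \cite{ACHY}, and we know of no other. Related estimates are proved in \cite{WLZ} for the linearized equation with uncertainty and in \cite{KSCL} for the BGK model.

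On the kinetic side, the theory of $K$ is due to Grad \cite{Grad}. The bilinear estimate used in \cite{ACHY} is \cite[Theorem 1.2.3]{UY}, whose $L^2$ case goes back to Golse, Perthame and Sulem \cite{GPS}. The symmetrization we use instead is the classical one behind the $H$-theorem \cite{Cer}, and working in $L^2$ of the collision measure is familiar from the theory of fluid limits \cite{BGL}. Our contribution is the observation that this symmetrization, with the factorization \eqref{factor}, suffices for the truncated nonlinear problem.

\subsection{Organization of the paper}
Section~\ref{sec:key} contains the collision estimate. Section~\ref{sec:gen}, which is not used afterwards, deals with the generalization error. The total error is estimated in Section~\ref{sec:total}, and the networks left aside in \cite{ACHY} are treated in Section~\ref{sec:exc}. Section~\ref{sec:concl} concludes.

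\section{A One-Sided Estimate for the Collision Operator}\label{sec:key}

Let $d\mu=q\,d\xi\,d\xi_*d\omega$. The two involutions sending $(\xi,\xi_*,\omega)$ to $(\xi_*,\xi,-\omega)$ and to $(\xi',\xi'_*,-\omega)$ act orthogonally on the velocities and leave $v$ and $\cos\beta$ unchanged. Hence they preserve $\mu$. The second one gives, for $W,\Psi\in L^2(\mu)$,
\begin{equation}\label{sym}
\int W\,\delta\Psi\,d\mu=-\frac12\int\delta W\,\delta\Psi\,d\mu,\qquad
\int(\delta\Psi)^2d\mu\le4\int\Psi^2d\mu .
\end{equation}
If $\Psi$ is symmetric in $(\xi,\xi_*)$, then \eqref{cutoff} and $(1+v)^\gamma\le(1+|\xi|)^\gamma+(1+|\xi_*|)^\gamma$ let us put the whole weight on the first velocity:
\begin{equation}\label{weight}
\int\Psi^2d\mu\le2q_1\iint(1+|\xi|)^\gamma\,\Psi^2\,d\xi\,d\xi_* .
\end{equation}
Finally, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big|\int q\,m_*\,\delta\Psi\,d\xi_*d\omega\Big|^2\le\nu\int q\,(\delta\Psi)^2\,d\xi_*d\omega .
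\end{equation}
Thus $\N(u)$ is well defined, and stays bounded in $L^2(Q_R)$ as long as $\|u\|_\gamma$ stays bounded.

\begin{prop}[One-sided estimate]\label{prop:key}
Suppose $\|u\|_\gamma<\infty$ and $g\in L^2(\R^3)$ vanishes outside $Q_R$. Set $w=\chi u-g$ and $r=(1-\chi)u$. Then
\[
\langle\N(u)-\N(g),w\rangle\le C\big(1+\|u\|_\gamma^2\big)\|r\|_\gamma^2+C\big(\|u\|_\gamma^2+(1+R)^\gamma\|g\|^2\big)\|w\|^2 .
\]
\end{prop}

\begin{proof}
Since $u-g=w+r$, we have $(m+u)(m+u)_*-(m+g)(m+g)_*=W+\Phi$, where
\begin{equation}\label{factor}
W=wm_*+mw_*,\qquad \Phi=r\,(m+u)_*+(m+\chi u)\,r_*+\chi u\,w_*+w\,g_* .
\end{equation}
Both $W$ and $W+\Phi$ are symmetric, hence so is $\Phi$. Every product in \eqref{factor} lies in $L^2(\mu)$ by \eqref{cutoff}. We exchange $\xi$ with $\xi_*$, apply \eqref{sym}, and use $-s(s+t)\le t^2/4$:
\begin{align*}
\langle\N(u)-\N(g),w\rangle&=\frac12\int W\,\delta(W+\Phi)\,d\mu
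=-\frac14\int\delta W\,(\delta W+\delta\Phi)\,d\mu\\
&\le\frac1{16}\int(\delta\Phi)^2d\mu\le\frac14\int\Phi^2d\mu .
\end{align*}
By \eqref{weight} and \eqref{factor}, the last quantity is at most
\[
2q_1\Big(\|r\|_\gamma^2\|m+u\|^2+\|m+\chi u\|_\gamma^2\|r\|^2+\|u\|_\gamma^2\|w\|^2+\|w\|_\gamma^2\|g\|^2\Big).
\]
As $w$ vanishes outside $Q_R$, we have $\|w\|_\gamma^2\le(1+R)^\gamma\|w\|^2$, and the claim follows.
\end{proof}

\section{Generalization Error Estimates}\label{sec:gen}

We do not track the size of the network, so a qualitative approximation theorem is enough.

\begin{lem}[Hornik \cite{Hor}]\label{lem:hornik}
Let $F\in C^1(\R^d)$ and let $B\subset\R^d$ be compact. There are \texttt{tanh} networks $F_n$ with one hidden layer such that $F_n\to F$ and $\nabla F_n\to\nabla F$ uniformly on $B$.
\end{lem}

\begin{Thm}[{\cite[Theorem 3.2]{ACHY}}]
Let $u$ solve \eqref{boltz}, with $U=(1+|\xi|)^\gamma u\in H^4([0,T]\times\TT^3\times\R^3)$. For every $\epsilon>0$ and all sufficiently large $R$, there are a \texttt{tanh} network and a number $\lambda_R>0$ for which $\E_G\le\epsilon$.
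\end{Thm}

\begin{proof}
Sobolev embedding in $(t,x)$ gives $\sup_{t,x}\|U\|<\infty$. Let
\[
\Psi_R=(m+u)(m+u)_*-(m+\chi u)(m+\chi u)_*,\qquad E=1+|\xi|^2+|\xi_*|^2 .
\]
Collisions preserve $E$, and both $\nu$ and $\int q\,d\omega$ are at most $CE^{\gamma/2}$. So \eqref{cs} and \eqref{sym} yield
\[
\|\N(u)-\N(\chi u)\|^2\le C\iint E^\gamma\Psi_R^2\,d\xi\,d\xi_* .
\]
By dominated convergence, $\|\N(u)-\N(\chi u)\|_{L^2(\Omega_R)}<\epsilon$ for all large $R$. Fix such an $R$.

In dimension seven, $H^4\subset W^{1,8}\subset C^0$ on a box. Hence $U$, and with it $u$, belongs to $W^{1,8}(\Omega_R)$. By density of smooth functions and Lemma~\ref{lem:hornik}, there are networks $\hu_n\to u$ in $W^{1,8}(\Omega_R)$, and therefore uniformly. Along this sequence $\E_G^t,\E_G^b\to0$, and
\[
\Res_i=D(\hu_n-u)+\N(u)-\N(\chi\hu_n)\longrightarrow\N(u)-\N(\chi u)\quad\text{in }L^2(\Omega_R).
\]
Take $n$ large, and then $\lambda_R$ small.
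\end{proof}

\section{Total Error Estimates}\label{sec:total}

For a solution $u$ of \eqref{boltz}, set
\[
a(t)=\operatorname*{ess\,sup}_{x\in\TT^3}\|u(t,x,\cdot)\|_\gamma,\qquad A=\|a\|_{L^\infty(0,T)},\qquad
\tau_R^2=\int_0^T\!\!\int_{\TT^3}\|(1-\chi)u\|_\gamma^2\,dx\,dt .
\]

\begin{Thm}\label{thm:total}
Let $T>0$, let $u$ solve \eqref{boltz} with $A<\infty$, and let $\hu$ be a \texttt{tanh} network. If both $\gamma=0$ and $\hu\in L^2(0,T;H^2(\TT^3\times\R^3))$, assume that $\hu$ is periodic. Then there is $R_0>0$ such that, for all $R\ge R_0$,
\begin{equation}\label{main}
\E^2\le C(1+A^2)\,\E_G^2\,\exp\left\{\int_0^TC\Big(1+a(t)^2+\frac{\E_G^2}{\lambda_R}\Big)dt\right\}.
\end{equation}
Moreover, every periodic network satisfies, for all $R>0$,
\begin{equation}\label{allR}
\E^2\le C(1+A^2)\,(\E_G^2+\tau_R^2)\,\exp\left\{\int_0^TC\Big(1+a(t)^2+\frac{\E_G^2}{\lambda_R}\Big)dt\right\}.
\end{equation}
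The constant $C$ depends only on $T$ and $q_1$.
\end{Thm}

As in \cite{ACHY}, the diameter $R_0$ may depend on the solution and on the network.

\begin{proof}
\noindent\textbf{Step 1. Proof of \eqref{allR}.}
Let $\hu$ be periodic. Put $g=\chi\hu$, $w=\chi u-g$, $r=(1-\chi)u$ and $y(t)=\int_{\TT^3}\|w\|^2dx$. Since $\hu$ has no jump across the faces of $[-\pi,\pi]^3$, the identity
\[
Dw=\N(u)-\N(g)-\Res_i
\]
holds in $L^2(\Omega_R)$, with derivatives taken on the torus. Hence $t\mapsto w(t,x+t\xi,\xi)$ lies in $H^1(0,T;L^2)$, and $y'=2\int_{\TT^3}\langle Dw,w\rangle\,dx$. Proposition~\ref{prop:key} and Young's inequality give
\[
y'\le C\Big(1+a^2+(1+R)^\gamma\sup_x\|g\|^2\Big)y+\|\Res_i\|_{L^2(\TT^3\times Q_R)}^2+C(1+A^2)\int_{\TT^3}\|r\|_\gamma^2\,dx .
\]
The embedding $H^2\subset L^\infty$ in $x$, applied for each $\xi$, shows that
\[
\int_0^T(1+R)^\gamma\sup_x\|g\|^2\,dt\le C(\E_G^p)^2\le C\,\E_G^2/\lambda_R .
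\]
Since $y(0)=(\E_G^t)^2$ and $\E^2=\int_0^Ty\,dt$, Gronwall's inequality yields \eqref{allR}.

\smallskip
\noindent\textbf{Step 2. Choice of $R_0$.}
Let $\hu$ be periodic with $\liminf_{R\to\infty}\E_G>0$. Since $\tau_R\to0$, we have $\tau_R\le\E_G$ for all large $R$, and \eqref{main} follows from \eqref{allR}. This covers the networks treated in \cite{ACHY}, with the same $R_0$, because there $R_0\ge1$ is chosen so that $\tau_R\le\E_G^t[1;\theta]\le\E_G$. All other networks in the statement are covered by Proposition~\ref{prop:exc} below.
\end{proof}

\section{Exceptional Networks}\label{sec:exc}

This section has no counterpart in \cite{ACHY}. It concerns networks whose generalization error vanishes in the limit, and networks that are not periodic.

\begin{prop}\label{prop:exc}
Let $u$ and $\hu$ be as in Theorem~\ref{thm:total}.
\begin{enumerate}
\item[(i)] If $\liminf_{R\to\infty}\E_G=0$, then $\hu=u$, so that $\E=0$ for every $R$.
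\item[(ii)] If $\hu$ is not periodic, then \eqref{main} holds for all large $R$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The errors $\E_G^t$ and $\E_G^b$ are nondecreasing in $R$, so they vanish identically. As $\hu$ is bounded, $\N(\chi\hu)\to\N(\hu)$ pointwise when $R\to\infty$, and Fatou's lemma gives $D\hu=\N(\hu)$. Thus $f=M+mu$ and $\widehat f=M+m\hu$ solve the Boltzmann equation on the torus with the same initial value.

To show that $h=f-\widehat f$ vanishes, we use the classical device of a Gaussian weight that decreases in time (see, e.g., \cite{AMUXY}). Let $\psi=e^{s(1+|\xi|^2)}$ with $0\le s\le1/8$. Conservation of energy gives $\psi+\psi'\le2\psi\psi_*$, so the symmetries of $\mu$ imply
\[
\int\psi|Dh|\,d\xi\le\int(\psi+\psi')\,|ff_*-\widehat f\,\widehat f_*|\,d\mu
\le2\int\psi\psi_*|h|\,(|f|+|\widehat f|)_*\,d\mu\le\kappa\int(1+|\xi|^2)\psi|h|\,d\xi .
\]
Here $\kappa>0$ can be chosen independently of $(s,t,x)$, by \eqref{cutoff} and because $\int(1+|\xi|)e^{|\xi|^2/8}(|f|+|\widehat f|)\,d\xi$ is bounded. With $s=1/8-\kappa t$, the integral $\iint\psi|h|\,d\xi\,dx$ is therefore nonincreasing. Hence $h=0$ up to time $\min\{T,1/(8\kappa)\}$, and repeating the argument covers $[0,T]$.

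(ii) Now $\E_G\ge\E_G^b\ge c>0$ for large $R$. Also $\E_G^p\to\infty$, since either $\gamma>0$ and $\hu\not\equiv0$, or $\hu\notin L^2(0,T;H^2(\TT^3\times\R^3))$. For large $R$ it follows that
\[
\E^2\le2(2\pi)^3TA^2+2(\E_G^p)^2\le c^2e^{(\E_G^p)^2}\le\E_G^2\,e^{\E_G^2/\lambda_R}.\qedhere
\]
\end{proof}

\begin{rem}
Part (ii) relies on the freedom to enlarge $R_0$ and says nothing at a prescribed $R$. For that purpose one keeps the boundary flux in Step 1. With $\hu_\pm=\hu|_{x_j=\pm\pi}$, its density on the $j$th pair of faces is $\xi_j(\hu_+-\hu_-)(2u-\hu_+-\hu_-)$. By Cauchy--Schwarz, its total contribution is at most
\[
CR\,(A+\E_G^p)\,\|\Res_b\|_{L^1}^{1/2}\le CR^{7/4}(A+\E_G^p)(\E_G^b)^{1/2}.
\]
To justify this, mollify $u$ in $x$, which does not increase $A$, and pass to the limit in the integrated energy inequality. So \eqref{allR} holds for every network once this quantity is added to $\tau_R^2$.
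\end{rem}

Finally, we show that the proviso in Theorem~\ref{thm:total} cannot be dropped. The example is a fast beam, which crosses the boundary so often that small jumps add up to an error of order one. High-velocity perturbations are also used, through a different mechanism, in the counterexamples of \cite{KSCL}.

\begin{prop}\label{prop:counter}
Let $q=|\cos\beta|$, $\gamma=0$ and $u=0$. Whatever the constant in \eqref{main}, there are a \texttt{tanh} network and a value $\lambda_R=\lambda>0$ for which \eqref{main} fails for all large $R$.
\end{prop}

\begin{proof}
For this kernel $\nu=2\pi$, and $K$ is compact on $L^2(\R^3)$ \cite{Grad}. For an integer $n\ge1$, let $\eta=\xi-(n,0,0)$ and
\begin{gather*}
z_j=\tanh(\eta_j+1)-\tanh(\eta_j-1)\quad(j=1,2,3),\qquad z_4=\tanh(t-x_1/n),\\
z_5=e^{2n}\big(1-\tanh(n+\nu t/2)\big)=2/(e^{\nu t}+e^{-2n}).
\end{gather*}
Define a network with two hidden layers by
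\[
\hu_n=n^5\!\!\sum_{S\subset\{1,\dots,5\}}\!\!(-1)^{5-|S|}\tanh\Big(\frac1n\sum_{j\in S}z_j\Big)
=z_1\cdots z_5\int_{[0,1]^5}\tanh^{(5)}\Big(\frac{s\cdot z}n\Big)ds .
\]
The last integral is $16+O(1/n)$ in $C^2$. So $\hu_n$ and its derivatives up to order two are $O(e^{-2|\eta|})$, and $(\E_G^p)^2\le P$ with $P$ independent of $n$ and $R$. In the variables $(t,x,\eta)$ we have $\hu_n\to32e^{-\nu t}\tanh(t)\,z_1z_2z_3$. Hence there is $c>0$ such that $\lim_{R\to\infty}\E^2>c$ for all large $n$.

We turn to the residuals. Since $|Dz_4|\le|\eta_1|/n$ and $(\partial_t+\nu)z_5=O(e^{-2n})$, we have $(D+\nu)\hu_n=O(n^{-1}e^{-|\eta|})$. The same bound holds for $\hu_n|_{t=0}$ and for the jumps of $\hu_n$. Collisions preserve $|\eta|^2+|\eta_*|^2$, so
\[
|\Gamma(\chi\hu_n,\chi\hu_n)|\le Ce^{-|\eta|}\int m_*e^{-|\eta_*|}\,d\xi_*=o(1)\,e^{-|\eta|}\qquad(n\to\infty),
\]
uniformly in $R$. Lastly, $K(\chi\hu_n)\to K\hu_n$ in $L^2$ as $R\to\infty$. Since $\hu_n(t,x,\cdot)\rightharpoonup0$, compactness and dominated convergence give $K\hu_n\to0$ in $L^2$ as $n\to\infty$.

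Consequently, for any $\lambda>0$ we can fix $n$ so large that $(\E_G^i)^2+(\E_G^t)^2+(\E_G^b)^2\le\lambda$ and $\E^2>c$ for all large $R$. With $\lambda_R=\lambda$, the right-hand side of \eqref{main} is at most $C\lambda(1+P)e^{CT(2+P)}$. This is less than $c$ when $\lambda$ is small.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have derived the total error estimate of \cite{ACHY} from the symmetries of a collision, one completed square and Gronwall's inequality. The argument uses only the upper bound \eqref{cutoff} on the kernel, and needs no lower bound on the collision frequency. The examination of nonperiodic networks shows that the boundary residual, as defined in \cite{ACHY}, need not control the flux carried by fast particles. Imposing periodicity in the architecture avoids this difficulty, and the proof of \eqref{allR} applies unchanged to any smooth periodic approximation.

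\end{document}
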